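\documentclass[10pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\providecommand{\defeq}[0]{\stackrel{\text{def}}{=}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}


\begin{document}
\title{Nearly Optimal Size Bounds for Tightened MAP Relaxations\\ of Pairwise MRFs with Potts and Truncated Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For piecewise linear smoothness priors, the standard linear programming (LP)
relaxation of MAP inference has an equivalent form whose size is linear in the
number $L$ of labels. In practice this relaxation is tightened by clusters, at
a cost of $L^3$ or more unknowns each. We show that the tightened relaxations
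have no compact form, already for the unweighted Potts model on the 4-connected
pixel grid with arbitrary unary potentials. Every LP whose constraints do not
depend on the unaries, and which is at least as tight as the relaxation by unit
squares, needs $L^3/\mathrm{polylog}\,L$ inequalities per pixel. For each fixed
$q\ge3$, matching level $q$ of the Sherali--Adams hierarchy needs
$L^q/\mathrm{polylog}\,L$ inequalities per pixel, even if the clusters are
confined to windows of polylogarithmic width. The textbook formulations attain
both bounds up to polylogarithmic factors. The bounds hold for all grids of at
least polylogarithmic side length, for every fixed prior that has the form
$\alpha|h|+\beta$ ($\alpha\ge0$) for large label differences $h$ and is smaller
than $\beta$ at $h=0$, and for all convex programs built from constraints of
bounded dimension, such as second-order cone programs.
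\end{abstract}

\section{Introduction}

Many labeling tasks in computer vision are posed as maximum a-posteriori (MAP)
inference in a pairwise Markov random field (MRF) with a large number $L$ of
labels. The standard LP relaxation~\cite{chekuri,wainwright} has $L^2$ unknowns
per edge, but the priors used in practice allow much smaller programs. For the
Potts prior $O(L)$ unknowns suffice~\cite{kleinberg}. Zach and
H\"ane~\cite{zach} showed that every prior that is a piecewise linear function
of the label difference, with $K$ pieces, has an equivalent LP of size $O(KL)$
per edge.

For non-convex priors the standard relaxation is in general not tight. The
established remedy is to require consistency on small clusters, typically
triplets or the unit squares of the pixel
grid~\cite{sontag,komodakis,werner}; see~\cite{levran} for a recent method. A
square costs $O(L^3)$ unknowns, and a general cluster of $q$ nodes costs $L^q$.
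With many labels this is the main obstacle to tightening. It has led to methods
that add clusters selectively, or only for coarse partitions of the label
set~\cite{coarse}.

One would like to have both: the tightness of a cluster relaxation and the size
of the program in~\cite{zach}. There is reason to hope for this, since for
piecewise linear priors any single cluster has an exact LP of size $O(L)$
(Section~\ref{sec:small}). We prove that it is impossible, and we determine the
required size up to polylogarithmic factors. For the Potts prior the size per
pixel jumps from $O(L)$ for the standard relaxation to
$L^3/\mathrm{polylog}\,L$ once the unit squares are added, and it is
$L^q/\mathrm{polylog}\,L$ at level $q$ of the Sherali--Adams
hierarchy~\cite{sherali}. The same holds for truncated priors and for the
non-convex minima of $L^1$-type priors studied in~\cite{zach}. Thus the
structure of these priors, which removes a factor $L$ from the standard
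relaxation, saves at most polylogarithmic factors in its tightenings. The lower
bounds are unconditional. They allow arbitrary auxiliary unknowns, arbitrary
coupling between pixels, and non-linear convex constraints of small dimension.
We do require that the constraints are independent of the unary potentials.

Lower bounds on the size of LPs go back to Yannakakis~\cite{yannakakis}, and
were extended to products of small cones by Fawzi and Parrilo~\cite{fawzi}.
Bounds that grow exponentially with the treewidth are known for binary
problems~\cite{aboulker,faenza}. They concern a different regime and do not
determine the exponent of $L$ for a given prior. Bounds with a sharp polynomial
exponent are rarer. Examples are the low-dimensional polytopes of Kwan,
Sauermann and Zhao~\cite{kwan} and the recent near-cubic bound for the spanning
tree polytope~\cite{spanning}. We are not aware of an earlier bound, superlinear
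in $L$, for the cluster relaxations of the Potts model.

Our proof uses two known ideas. From Chan, Lee, Raghavendra and
Steurer~\cite{clrs} we take the method of testing a non-negative factorization
against a signed density that is non-negative on small sets of variables. The
density comes from a parity problem and a haven, as in the work of Atserias,
Bulatov and Dalmau~\cite{atserias} (see~\cite{carbonnel} for the Sherali--Adams
hierarchy). The obstacle to applying these ideas is that they call for
interactions of rank about $L$, whereas a Potts edge only compares two labels.
We replace random tables on the label set by Gaussian tables of polylogarithmic
rank, and show that a small convex program cannot exploit the difference.
Interactions of such low rank can be built from polylogarithmically many pixels.

The remainder is structured as follows. Section~\ref{sec:background} fixes
notation and defines the size of a relaxation. Section~\ref{sec:main} states the
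main result and derives it from two ingredients, which can be read
independently: a hard family of low-rank energies on a fixed graph
(Section~\ref{sec:lowrank}) and its embedding into the pixel grid
(Section~\ref{sec:embedding}). Section~\ref{sec:small} describes what does remain
compact.

\section{Background}
\label{sec:background}

\subsection{Notations}

Unless stated otherwise ${\cal G}=({\cal V},{\cal E})$ is the 4-connected
$N\times N$ grid, $s,t$ denote pixels, and ${\cal L}=\{0,\dots,L-1\}$. The energy
of a labeling $\Lambda:{\cal V}\to{\cal L}$ is
\begin{align}
  E_\theta(\Lambda)=\sum_s\theta_s^{\Lambda(s)}
  +\sum_{s\sim t}\vartheta\big(\Lambda(t)-\Lambda(s)\big).
\end{align}
The unary potentials $\theta_s^i$ are arbitrary real numbers. The prior
$\vartheta:\mathbb{Z}\to\R$ is fixed and is the same on all edges. We call it
\emph{edge-preserving} if there are $\alpha\ge0$, $\beta\in\R$ and an integer
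$h_0\ge1$ with
\begin{align}
  \vartheta(h)=\alpha|h|+\beta\quad\text{for all }|h|\ge h_0,
  \qquad\text{and}\qquad \vartheta(0)<\beta .
  \label{eq:prior}
\end{align}
Examples are the Potts prior $[h\ne0]$ and the truncated linear and quadratic
priors. Here $[\cdot]$ is $1$ if its argument is true and $0$ otherwise. We write
$[m]=\{1,\dots,m\}$, and $\log$ is the binary logarithm.

We use four classical results.
\begin{itemize}
\item \emph{Sunflowers}~\cite{erdos}. Among more than $k!\,(n-1)^k$ distinct sets
  of size $k$ there are $n$ whose pairwise intersections all coincide.
\item \emph{Gaussian concentration}~\cite[Thm.~5.6]{blm}. If $S$ is a
  $\lambda$-Lipschitz function of a standard Gaussian vector, then
  $\Pr(|S-\Ex S|>u)\le2\exp(-u^2/(2\lambda^2))$.
\item \emph{Auerbach's lemma}. A finite-dimensional normed space has a basis of
  unit vectors such that every coordinate of every vector $\varphi$ is at most
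  $\|\varphi\|$ in absolute value.
\item \emph{Havens}~\cite{seymour}. If a graph $H$ has treewidth at least $q-1$,
  then one can assign to every set $Z$ of at most $q-1$ nodes a connected
  component $\mathrm{cmp}(Z)$ of $H-Z$, such that $Z\subseteq Z'$ implies
  $\mathrm{cmp}(Z')\subseteq\mathrm{cmp}(Z)$.
\end{itemize}
We also use that the $k\times k$ grid has treewidth $k$ for $k\ge2$.

\subsection{Approximate Inference}

Let a family of pixel sets (clusters) be given, such that every edge lies in a
cluster. The associated \emph{cluster relaxation} has one probability
distribution on the labelings of each cluster, and any two of them must agree on
the common pixels. It minimizes the energy, with each term replaced by its
expectation. Taking the edges as clusters gives the standard relaxation. We
consider two tightenings.
\begin{itemize}
\item In $\mathrm{LP}_\square$ the clusters are the unit squares. Splitting each
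  square into two triangles gives an equivalent LP with $2L^3$ non-negative
  unknowns per square.
\item In $\mathrm{LP}_{q,w}$ the clusters are all sets of at most $q$ pixels that
  fit into a $w\times w$ window. This LP has $O(w^{2q}L^q)$ non-negative unknowns
  per pixel. For $w=N$ it is level $q$ of the Sherali--Adams hierarchy.
\end{itemize}

We compare these with a very general class of programs, following the model
of~\cite{clrs}. A \emph{relaxation of size $r$ and block dimension $d$} consists
of the following data.
\begin{enumerate}
\item A feasible set ${\cal Q}=\{z\in{\cal Z}: P_k(z)\in C_k\text{ for }k=1,\dots,r\}$,
  where $r\ge1$, $\cal Z$ is a finite-dimensional affine space, the maps
  $P_k:{\cal Z}\to\R^d$ are affine, and the sets $C_k\subseteq\R^d$ are convex.
\item A point $z^\Lambda\in\cal Q$ for every labeling $\Lambda$.
\item For every $\theta$ an affine objective $o_\theta$ with
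  $o_\theta(z^\Lambda)=E_\theta(\Lambda)$ for all $\Lambda$.
\end{enumerate}
Only the objective depends on $\theta$, and it may do so in any way. The
\emph{value} of the relaxation is $\inf_{\cal Q}o_\theta$. It is \emph{at least as
tight} as another relaxation if its value is at least as large for every
$\theta$.

Unknowns and linear equations are not counted. An LP with $r$ inequalities has
$d=1$, and second-order cone programs can be written with $d=3$. Convex terms of
few arguments in the objective are covered through their epigraphs. The cluster
relaxations and the compact programs of~\cite{zach} all have this form.

Let $\cal F$ be a family of non-negative functions on a finite set $X$. A
\emph{$d$-cover} of $\cal F$ is a list of linear spaces
$W_1,\dots,W_r\subseteq\R^X$ of dimension at most $d$, such that every
$f\in\cal F$ can be written as $f=\sum_kf_k$ with $f_k\in W_k$ and $f_k\ge0$. The
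next lemma is a variant of the factorization theorems
in~\cite{yannakakis,gouveia}.

\begin{lemma}
  \label{lem:cover}
  Given a relaxation of size $r$ and block dimension $d$, the energies $E_\theta$
  for which its value is non-negative have a $(d+1)$-cover by $r$ spaces.
\end{lemma}
\begin{proof}
  Replace $C_k$ by the convex hull $C_k'$ of the points $P_k(z^\Lambda)$. The
  feasible set shrinks to a polyhedron that still contains all $z^\Lambda$, and
  $o_\theta\ge0$ on it. By Farkas' lemma, $o_\theta=\sum_k\lambda_k\circ P_k$ on
  $\cal Z$, where $\lambda_k$ is affine and non-negative on $C_k'$. (A
  non-negative constant is absorbed into $\lambda_1$.) Let $W_k$ be spanned by
  the constant function and the $d$ coordinates of
  $\Lambda\mapsto P_k(z^\Lambda)$.
\end{proof}

\section{The Main Result}
\label{sec:main}

\begin{theorem}
  \label{thm:main}
  Let $\vartheta$ be an edge-preserving prior and $q\ge3$. There are constants
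  $C$ and $L_0$, depending only on $\vartheta$ and $q$, such that the following
  holds for all $L\ge L_0$, $d\ge1$ and $N\ge w\ge(d\log L)^C$. Every relaxation
  of block dimension $d$ on the $N\times N$ grid that is at least as tight as
  $\mathrm{LP}_{q,w}$ has size
  \begin{align}
    r\ge\frac{N^2L^q}{(d\log L)^C}.
    \label{eq:main}
  \end{align}
  For $q=3$ the same bound holds for every relaxation of block dimension $d$
  that is at least as tight as $\mathrm{LP}_\square$.
\end{theorem}

For fixed $d$ and polylogarithmic $w$, Eq.~\ref{eq:main} matches the sizes of
$\mathrm{LP}_{q,w}$ and $\mathrm{LP}_\square$ up to polylogarithmic factors.

\begin{proof}
  Let $H=(A,F)$ be the $(q-1)\times(q-1)$ grid graph, which has treewidth $q-1$,
  and let $m=\lfloor L/(2h_0)\rfloor-1$. We apply Proposition~\ref{prop:hard}
  (Section~\ref{sec:lowrank}) with dimension $d+1$. It yields a number
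  $D\le(d\log L)^{O(1)}$ and a family $\cal F$ of energies on $H$ whose
  restrictions to $[m]^A$ have no $(d+1)$-cover with fewer than
  $r_0=L^q/(d\log L)^{O(1)}$ spaces.

  For $C$ large enough, Proposition~\ref{prop:embed}
  (Section~\ref{sec:embedding}) applies. It gives a number $J=\Omega(N^2/D^2)$
  and labelings $\Lambda_{j,p}$ for $j\in[J]$, $p\in[m]^A$, with the following
  property. For every $j$ and $f\in\cal F$, the function
  \begin{align}
    (j',p)\mapsto[j'=j]\,f(p)
    \label{eq:block}
  \end{align}
  is a positive multiple of $E_\theta(\Lambda_{j',p})$, for some $\theta$ for
  which the cluster relaxation has non-negative value. By Lemma~\ref{lem:cover}
  these functions have a $(d+1)$-cover $W_1,\dots,W_r$.

  Let $W_k^j$ consist of the functions in $W_k$ that vanish for all $j'\ne j$.
  The non-negative summands of the function in Eq.~\ref{eq:block} vanish there as
  well. Hence $W_1^j,\dots,W_r^j$ is a $(d+1)$-cover of the restrictions of
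  $\cal F$, and at least $r_0$ of these spaces are non-zero. For fixed $k$ the
  spaces $W_k^j$ have disjoint supports, so at most $d+1$ of them are non-zero.
  Therefore $r(d+1)\ge Jr_0$.
\end{proof}

For the minima of $L^1$-type priors in~\cite{zach} we obtain a dichotomy.

\begin{corollary}
  Fix $\vartheta(h)=\min_k\{\alpha^k|h|+\beta^k\}$, with finitely many terms and
  all $\alpha^k\ge0$. If $\vartheta$ coincides with one of its terms, then an LP
  of size $O(L)$ per pixel is exact. Otherwise, for large $L$ and $N\ge(\log L)^C$,
  the smallest LP that is at least as tight as $\mathrm{LP}_\square$ has between
  $L^3/(\log L)^C$ and $2L^3$ inequalities per pixel.
\end{corollary}
\begin{proof}
  In the first case $\vartheta$ is convex. The standard relaxation is then
  exact~\cite{chekuri} and has a form of size $O(L)$ per edge~\cite{zach}. In
  general let $\alpha$ be the least slope, and $\beta$ the least offset among the
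  terms of slope $\alpha$. Then $\vartheta(h)=\alpha|h|+\beta$ for large $|h|$. If
  $\vartheta(0)=\beta$, this term is the smallest one everywhere. Otherwise
  Eq.~\ref{eq:prior} holds and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
  The relaxation by all cycles, the full Sherali--Adams levels $q\ge3$, and every
  exact formulation are at least as tight as $\mathrm{LP}_\square$. The cubic
  bound therefore applies to each of them and to all their reformulations.
\end{remark}

\begin{remark}
  Theorem~\ref{thm:main} concerns programs that are written down before the
  unaries are known. It does not apply to cutting-plane methods that select
  clusters for a given image, and it is not a bound on running time.
\end{remark}

\section{Low-Rank Energies on a Fixed Graph}
\label{sec:lowrank}

Let $H=(A,F)$ be a connected graph with a fixed orientation of its edges, and let
$F(a)$ be the set of edges incident to the node $a$. Each node carries an index
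$p_a\in\{0,\dots,m\}$. Given \emph{features}
$\phi_1,\dots,\phi_D:\{0,\dots,m\}\to\{0,1\}$, a \emph{$\phi$-energy} is a
function
\begin{align}
  f(p)=\sum_{a\in A}u_a(p_a)+\sum_{e=(a,b)\in F}\ \sum_{\xi=1}^D c_{e\xi}(p_a)\,\phi_\xi(p_b)
  \label{eq:phienergy}
\end{align}
with arbitrary real-valued $u_a$ and $c_{e\xi}$, such that $f\ge0$ everywhere and
$f(0,\dots,0)=0$.

\begin{proposition}
  \label{prop:hard}
  Let $H$ have treewidth at least $q-1\ge2$. There is a constant $C_H$ such that
  for all $m\ge4$ and $d\ge1$ there are $D\le(d\log m)^{C_H}$ features and a
  family $\cal F$ of $\phi$-energies with the following property. Every $d$-cover
  of the restrictions of $\cal F$ to $[m]^A$ has at least $m^q/(d\log m)^{C_H}$
  spaces.
\end{proposition}

In this section all constants depend only on $H$. (Note that $q\le|A|$.)

\subsection{A Locally Consistent Parity Problem}

Fix a node $a_0$. A sign vector in $\{\pm1\}^{F(a)}$ is \emph{legal at $a$} if the
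product of its entries is $-1$ for $a=a_0$, and $+1$ for $a\ne a_0$. No
$\gamma\in\{\pm1\}^F$ is legal at all nodes, because every edge occurs in two of
the products.

We use a real version of this problem. Let $\kappa=1/(8|F|)$. Each node has its
own vector $y_a=(y_{ae})_{e\in F(a)}$, which we call \emph{legal} if it differs by
at most $\kappa$ in each coordinate from a sign vector that is legal at $a$. In
this subsection all $y_{ae}$ are independent standard Gaussians.

\begin{lemma}
  \label{lem:density}
  There are bounded Lipschitz functions $\rho^T$ of $(y_a)_{a\in T}$, one for each
  $T\subseteq A$ with $|T|\le q-1$, such that the following holds with
  $\rho\defeq\sum_T\rho^T$.
  \begin{enumerate}
  \item[(i)] For each $a\in T$, integrating $\rho^T$ over $y_a$ gives zero.
  \item[(ii)] $\sum_{T\subseteq Z}\rho^T\ge0$ whenever $|Z|\le q-1$.
  \item[(iii)] $\Ex\rho=1$. Moreover $\Ex\big(\rho\,[y_a\text{ is not legal}]\big)=0$
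    for every node $a$, and $\Ex\big(\rho\,(y_{ae}-y_{be})^2\big)\le4\kappa^2$ for
    every edge $e=(a,b)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For a node $b$ let $\nu_b$ be the uniform distribution on the
  $\gamma\in\{\pm1\}^F$ that are legal at all nodes except $b$. The all-ones
  vector is such a $\gamma$ for $b=a_0$. Flipping the signs along a path from $b$
  to $b'$ maps $\nu_b$ to $\nu_{b'}$, so all these distributions exist.

  Let $\chi_{+1},\chi_{-1}$ be non-negative Lipschitz functions with Gaussian mean
  $1$, supported within distance $\kappa$ of $+1$ and $-1$, respectively. Take a
  haven of $H$, and for $|Z|\le q-1$ define
  \begin{align}
    \rho_Z\defeq\Ex_{\gamma\sim\nu_b}\prod_{a\in Z}\ \prod_{e\in F(a)}\chi_{\gamma_e}(y_{ae}),
    \qquad b\in\mathrm{cmp}(Z).
  \end{align}
  This does not depend on the choice of $b$, since two choices are joined by a
  path that has no edge incident to $Z$. If $Z\subseteq Z'$, we can use the same
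  $b\in\mathrm{cmp}(Z')$ for both sets. Hence integrating $\rho_{Z'}$ over the
  $y_a$ with $a\in Z'\setminus Z$ gives $\rho_Z$.

  Put $\rho^T=\sum_{Z\subseteq T}(-1)^{|T\setminus Z|}\rho_Z$. Pairing $Z$ with
  $Z\cup\{a\}$ proves~(i). M\"obius inversion gives
  $\sum_{T\subseteq Z}\rho^T=\rho_Z\ge0$, which is~(ii). By~(i), integrating
  $\rho$ over all $y_a$ with $a\notin Z$ gives $\rho_Z$. Now $\rho_\emptyset=1$,
  the density $\rho_{\{a\}}$ is supported on legal vectors, and the density
  $\rho_{\{a,b\}}$ is supported where $|y_{ae}-y_{be}|\le2\kappa$. This
  proves~(iii).
\end{proof}

Let $B\ge1$ be a constant that bounds the absolute values and the Lipschitz
constants of $\rho$ and of all $\rho^T$.

\subsection{Gaussian Tables of Low Rank}

We fix the parameters
\begin{align}
  \bar f&=8|F|+|A|, &
  \varepsilon&=\frac{1}{2^{|A|+2}\,\bar f\,d}, &
  \delta&=m^{-q}, &
  n&=\left\lceil\frac{16B^2}{\varepsilon^2}\ln\frac{4B}{\varepsilon\delta}\right\rceil,
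  \label{eq:params}
\end{align}
and $\ell=\max\{\ell_0,\lceil5n^2\ln m\rceil\}$, where $\ell_0$ is a constant chosen
below. Both $n$ and $\ell$ are at most $(d\log m)^{O(1)}$.

Choose unit vectors $v_1,\dots,v_m\in\{\pm\ell^{-1/2}\}^\ell$ with
$|\langle v_i,v_j\rangle|\le1/n$ for $i\ne j$. They exist, since by Hoeffding's
inequality a random choice fails with probability at most
$m^2\exp(-\ell/(2n^2))<1$. Put $v_0=0$. The $D=2\ell$ features of an index $i$ are
the indicators of the positive entries and of the negative entries of $v_i$. Thus
$v_i$ is a linear function of $(\phi_\xi(i))_\xi$.

The family $\cal F$ is indexed by $g=(g_{ae})$, with one vector
$g_{ae}\in\R^\ell$ for every node $a$ and every $e\in F(a)$. With
$y_{ae}\defeq\langle g_{ae},v_{p_a}\rangle$ we set
\begin{align}
  f(p,g)\defeq4\sum_{e=(a,b)}(y_{ae}-y_{be})^2+\sum_a\omega_a-1,
  \qquad
  \omega_a\defeq\begin{cases}
    1/|A| & \text{if }p_a=0,\\
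    [\,y_a\text{ is not legal}\,] & \text{otherwise.}
  \end{cases}
  \label{eq:f}
\end{align}

\begin{lemma}
  For every $g$ the function $f(\cdot,g)$ is a $\phi$-energy.
\end{lemma}
\begin{proof}
  The only terms that involve two nodes are $-8y_{ae}y_{be}$. They are linear in
  the features of $p_b$, so $f$ has the form of Eq.~\ref{eq:phienergy}. If all
  $p_a=0$, then $f=0$. If $\omega_a=1$ for some $a$, then $f\ge0$. In the remaining
  case some index is non-zero, and $y_a$ is legal whenever $p_a\ne0$. If another
  index is zero, then by connectivity there is an edge on which one of
  $y_{ae},y_{be}$ is zero and the other has absolute value at least $1-\kappa$. If
  no index is zero, then $y_{ae}$ and $y_{be}$ have opposite signs on some edge,
  because the parity problem has no solution. In both cases that edge contributes
  at least $4(1-\kappa)^2\ge1$.
\end{proof}

From now on $p\in[m]^A$, the vector $g$ is standard Gaussian, and $\Ex$ is the
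expectation over $g$. For fixed $p$ the $y_{ae}$ are independent standard
Gaussians. We write $\rho(p,g)$ and $\rho^T(p_T,g)$ for the functions of
Lemma~\ref{lem:density} evaluated at these $y_{ae}$. Eq.~\ref{eq:f} and
Lemma~\ref{lem:density}(iii) give
\begin{align}
  \Ex f(p,g)\le\bar f,\qquad
  \Ex\big(\rho(p,g)f(p,g)\big)\le16\kappa^2|F|-1\le-\tfrac34 .
\end{align}
Let $\Omega$ be the event that $\|g_{ae}\|^2\le4\ell$ for all $a,e$. On $\Omega$ we
have $f\le G\defeq64|F|\ell+|A|$. Chebyshev's inequality gives
$\Pr(\Omega^c)=O(1/\ell)$, and $\Ex f^2=O(1)$. By the Cauchy--Schwarz inequality we
can therefore choose $\ell_0$ such that
\begin{align}
  \Ex\big(\rho(p,g)f(p,g)\,[g\in\Omega]\big)\le-\tfrac12
  \qquad\text{for all }p\in[m]^A .
  \label{eq:negative}
\end{align}

\subsection{A Fixed Function Correlates with Few Indices}

The $m$ values $\langle g_{ae},v_i\rangle$ are determined by only $\ell$ numbers.
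The next lemma shows that for our purposes they behave like independent ones. For
a bounded measurable function $\varphi$ of $g$ we use the norm
\begin{align}
  \|\varphi\|\defeq\Ex|\varphi|+\delta\sup|\varphi| .
\end{align}

\begin{lemma}
  \label{lem:few}
  Let $\|\varphi\|\le1$ and $1\le|T|\le q-1$. At most $q!\,n^q$ tuples
  $p_T\in[m]^T$ satisfy $|\Ex(\varphi(g)\rho^T(p_T,g))|>\varepsilon$.
\end{lemma}
\begin{proof}
  Suppose there are more. We view each tuple as the set $\{(a,p_a):a\in T\}$ and
  apply the sunflower lemma. This gives distinct tuples $p^1,\dots,p^n$ and a set
  $T_0\subsetneq T$ such that the indices $p^1_a,\dots,p^n_a$ are all equal for
  $a\in T_0$, and pairwise distinct for $a\in T\setminus T_0$. For suitable signs,
  \begin{align}
    S\defeq\sum_{i=1}^n\pm\rho^T(p^i,g)
    \qquad\text{satisfies}\qquad
    \Ex(\varphi S)>\varepsilon n .
    \label{eq:S}
  \end{align}

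  Condition on all $g_{ae}$ with $a\in T_0$. By Lemma~\ref{lem:density}(i) each
  summand of $S$ has conditional mean zero. For $a\in T\setminus T_0$, the Gram
  matrix of $v_{p_a^1},\dots,v_{p_a^n}$ has unit diagonal and off-diagonal entries
  of absolute value at most $1/n$. Hence the linear map
  $g_{ae}\mapsto(\langle g_{ae},v_{p^i_a}\rangle)_{i\le n}$ has norm at most
  $\sqrt2$. As a function of the outputs of these maps, $S$ is
  $B\sqrt n$-Lipschitz. So $S$ is $B\sqrt{2n}$-Lipschitz in the remaining
  Gaussians, and
  \begin{align}
    \Pr\big(|S|>\varepsilon n/2\big)
    \le2\exp\left(-\frac{\varepsilon^2n}{16B^2}\right)\le\frac{\varepsilon\delta}{2B}
    \nonumber
  \end{align}
  by Eq.~\ref{eq:params}. Since $\Ex|\varphi|\le1$, $\sup|\varphi|\le1/\delta$ and
  $|S|\le Bn$, we obtain
  \begin{align}
    \Ex(\varphi S)\le\frac{\varepsilon n}{2}
    +\frac1\delta\cdot Bn\cdot\frac{\varepsilon\delta}{2B}=\varepsilon n,
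    \nonumber
  \end{align}
  which contradicts Eq.~\ref{eq:S}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

Let $W_1,\dots,W_r$ be a $d$-cover. For $g\in\Omega$ write
$f(\cdot,g)=\sum_kf_k(\cdot,g)$ with $0\le f_k(\cdot,g)\in W_k$. We take the
decomposition of least Euclidean norm, so that the $f_k$ are measurable. For
$g\notin\Omega$ we put $f_k=0$. Then $0\le f_k\le G$.

Fix $k$. The functions $f_k(p,\cdot)$, $p\in[m]^A$, span a space of dimension at
most $d$. Take an Auerbach basis of this space for the norm $\|\cdot\|$. We say
that a non-empty set $T$ with $|T|\le q-1$ is \emph{marked at $p$} if
$|\Ex(\varphi\,\rho^T(p_T,\cdot))|>\varepsilon$ for some basis function $\varphi$.
This depends only on $p_T$, and by Lemma~\ref{lem:few} it holds for at most
$n_1\defeq d\,q!\,n^q$ values of $p_T$. Let $Z(p)$ be the union of the sets marked
at $p$. We call $p$ \emph{exceptional} if $|Z(p)|\ge q$.

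If $p$ is exceptional, then there are marked sets $T_1,\dots,T_q$ (repetitions
allowed) whose union $U$ has at least $q$ nodes. There are at most $2^{q|A|}$
choices for these sets, and for each of them at most $n_1^q$ possible values of
$p_U$. Therefore
\begin{align}
  \text{the fraction of exceptional }p\in[m]^A\text{ is at most }\ 2^{q|A|}\,n_1^q\,m^{-q}.
  \label{eq:exceptional}
\end{align}
For an exceptional $p$ we use the trivial bound
$\Ex(\rho(p,g)f_k(p,g))\ge-BG$.

Now let $p$ be non-exceptional. The terms $\rho^T$ with $T\subseteq Z(p)$ have a
non-negative sum by Lemma~\ref{lem:density}(ii), and $f_k\ge0$. Every other $T$ is
non-empty and unmarked. Expanding $f_k(p,\cdot)$ in the Auerbach basis shows that
each such $T$ contributes at most $d\varepsilon\|f_k(p,\cdot)\|$ in absolute
value. Hence
\begin{align}
  \Ex\big(\rho(p,g)f_k(p,g)\big)\ge-2^{|A|}d\varepsilon\,\big(\Ex f_k(p,g)+\delta G\big).
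  \nonumber
\end{align}

We sum these bounds over $k$ and average over $p$. Using
Eqs.~\ref{eq:negative} and~\ref{eq:exceptional} and
$\sum_k\Ex f_k(p,g)\le\bar f$, we get
\begin{align}
  -\tfrac12\ \ge\ -2^{|A|}d\varepsilon\,\big(\bar f+r\delta G\big)
  -rBG\,2^{q|A|}n_1^q\,m^{-q}.
  \nonumber
\end{align}
By Eq.~\ref{eq:params}, $2^{|A|}d\varepsilon\bar f=1/4$ and
$2^{|A|}d\varepsilon\le1$. Consequently
\begin{align}
  r\ge\frac{m^q}{4G\,\big(1+B\,2^{q|A|}n_1^q\big)}\ge\frac{m^q}{(d\log m)^{O(1)}} .
  \tag*{\qed}
\end{align}

\section{Embedding into the Pixel Grid}
\label{sec:embedding}

In this section $H=(A,F)$ is the $(q-1)\times(q-1)$ grid graph, with its edges
oriented to the right and upwards. We realize each node of $H$ by a tile of
pixels with a common label, and each product in Eq.~\ref{eq:phienergy} by a single
pixel on the border of two tiles.

\begin{proposition}
  \label{prop:embed}
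  Let $\vartheta$ be edge-preserving, let $m=\lfloor L/(2h_0)\rfloor-1\ge1$, and
  let $\phi_1,\dots,\phi_D$ be any features. Put $\sigma=3D+2$, assume
  $N\ge w\ge(q-1)\sigma$, and let $J=\lfloor N/((q-1)\sigma)\rfloor^2$. There are
  labelings $\Lambda_{j,p}$ for $j\in[J]$ and $p\in[m]^A$ with the following
  property. For every $j$ and every $\phi$-energy $f$ there are unaries $\theta$
  and a number $\eta>0$ such that
  \begin{align}
    E_\theta(\Lambda_{j',p})=\eta\,[j'=j]\,f(p)\qquad\text{for all }j',p,
    \label{eq:embedded}
  \end{align}
  and such that the value of $\mathrm{LP}_{q,w}$ is non-negative. If $q=3$, the
  value of $\mathrm{LP}_\square$ is non-negative as well.
\end{proposition}

Shifting and rescaling the energy does not affect the statement, so we assume
$\vartheta(0)=0$ and $\beta=1$.

\subsection{Tiles and Switches}

We use two \emph{ranges} of labels,
\begin{align}
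  {\cal L}_c\defeq\big\{(c(m+1)+i)\,h_0:\ i=0,\dots,m\big\},\qquad c\in\{0,1\},
  \nonumber
\end{align}
and call $i$ the \emph{index} of such a label. For differences $h$ of these labels
we have $\vartheta(h)=\alpha|h|+[h\ne0]$.

Cut the image into \emph{tiles} of $\sigma\times\sigma$ pixels (smaller ones may
remain at the boundary), and color the tiles $0$ and $1$ like a checkerboard.
Select $J$ disjoint \emph{blocks} of $(q-1)\times(q-1)$ full tiles. We identify
the tiles of each block with the nodes of $H$. For every block and every edge
$e=(a,b)$ of $H$, consider the $\sigma$ pixels of $b$ along its border with $a$.
Those at positions $3,6,\dots,3D$ are the \emph{switches} of $e$, numbered
$\xi=1,\dots,D$. All other pixels are \emph{ordinary}. The ordinary pixels of a
tile are connected. The $3\times3$ neighborhood of a switch lies in its two tiles
and contains no other switch.

An ordinary pixel in a tile of color $c$ is \emph{allowed} the labels in
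${\cal L}_c$, and a switch is allowed those in ${\cal L}_0\cup{\cal L}_1$. An edge
of the pixel grid is \emph{regular} if both of its labels are allowed, and they
are either equal or in different ranges.

\begin{lemma}
  \label{lem:base}
  There are unaries $\theta^0$ such that $E_{\theta^0}$ is a sum of non-negative
  edge terms, each of which vanishes exactly if the edge is regular. The same
  decomposition holds for the objective of every cluster relaxation.
\end{lemma}
\begin{proof}
  Every edge has an ordinary endpoint $t$. Let $c$ be its color, and let $s$ be
  the other endpoint. Write $h=\Lambda(t)-\Lambda(s)$, and subtract
  \begin{align}
    \alpha\,(2c-1)\,h+[\Lambda(s)\notin{\cal L}_c]
    \nonumber
  \end{align}
  from the cost of the edge. This expression is a sum of unary terms. For allowed
  labels the result is zero if they are equal or lie in different ranges. If they
  are different labels of the same range, it is at least
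  $1+\alpha|h|-\alpha|h|=1$. Finally we add to each edge a sufficiently large
  unary penalty for each endpoint whose label is not allowed. Only unary terms
  have been moved, and cluster distributions agree on single pixels, so the
  decomposition carries over to cluster relaxations.
\end{proof}

If all edges are regular, then the ordinary pixels of each tile $a$ share one
index $p_a$, and every switch copies the label of one of its two tiles. We call
such a labeling \emph{canonical} if switch $\xi$ of the edge $(a,b)$ copies $a$ when
$\phi_\xi(p_b)=1$, and copies $b$ otherwise. Let $\Lambda_{j,p}$ be the canonical
labeling with indices $p$ in block $j$ and index $0$ in all other tiles.

\subsection{The Unary Potentials}

Fix a block $j$ and a $\phi$-energy $f$ as in Eq.~\ref{eq:phienergy}, and let
$M\ge\max|c_{e\xi}(i)|$. Choose an ordinary pixel $s_a$ in each tile $a$ of the
block. We define unaries $\theta^1$ as the sum of the following terms, all inside
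block $j$.
\begin{itemize}
\item The pixel $s_a$ pays $u_a(i)$ for the allowed label with index $i$.
\item Switch $\xi$ of $e=(a,b)$ pays $c_{e\xi}(i)$ for the label with index $i$ in
  the range of $a$, and $M(2\phi_\xi(i)-1)$ for the label with index $i$ in the
  range of $b$.
\item For the same switch, $s_b$ pays $M(1-\phi_\xi(i))$ for the allowed label
  with index $i$.
\end{itemize}
Suppose the two tiles have indices $p_a,p_b$ and the switch copies one of them. If
$\phi_\xi(p_b)=1$, the last two terms add up to $c_{e\xi}(p_a)$ when it copies $a$,
and to $M$ when it copies $b$. If $\phi_\xi(p_b)=0$, they add up to
$c_{e\xi}(p_a)+M\ge0$ and to $0$, respectively. In all cases
\begin{align}
  \text{the two terms add up to at least }\ c_{e\xi}(p_a)\,\phi_\xi(p_b),
  \label{eq:switch}
\end{align}
with equality for the canonical choice. We put $\theta=\theta^0+\eta\,\theta^1$.
Since $f(0,\dots,0)=0$, Eq.~\ref{eq:embedded} holds for every $\eta>0$.

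\subsection{The Value of the Cluster Relaxations}

\begin{lemma}
  \label{lem:glue}
  Consider a feasible point of $\mathrm{LP}_{q,w}$, or of $\mathrm{LP}_\square$ if
  $q=3$, in which every edge is regular with probability one. There is a
  distribution $\pi$ on $\{0,\dots,m\}^A$ with the following properties in
  block~$j$.
  \begin{enumerate}
  \item[(i)] The index of every ordinary pixel of tile $a$ has the marginal law
    $\pi_a$.
  \item[(ii)] Every switch of an edge $(a,b)$ lies in a cluster together with one
    of its neighbors in $a$ and one of its neighbors in $b$, and the indices of
    these two neighbors have the joint law $\pi_{ab}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Adjacent ordinary pixels of the same tile are equal with probability one. So
  all ordinary pixels of a tile have the same law.

  \emph{The relaxation $\mathrm{LP}_{q,w}$.} All sets of at most $q$ pixels of the
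  block are clusters. Take a tree decomposition of $H$ with bags of size at most
  $q$. The distributions of the clusters $\{s_a:a\in\text{bag}\}$ agree on
  intersections. Gluing them along the tree gives a distribution $\pi$ that has
  them as marginals, which proves~(i). Let $s$ and $t$ be ordinary pixels of
  tiles $a$ and $b$, and let $s'$ be an ordinary neighbor of $s$ in $a$. The
  cluster $\{s,s',t\}$ shows that $(s,t)$ and $(s',t)$ have the same law. Moving
  one pixel at a time, we see that every such pair has the law of $(s_a,s_b)$.
  For an edge $(a,b)$ of $H$ this law is $\pi_{ab}$. A switch and two of its
  neighbors form a cluster, so~(ii) follows.

  \emph{The relaxation $\mathrm{LP}_\square$.} Here the block has four tiles. The
  unit square at its center contains one ordinary pixel of each, and we let $\pi$
  be the distribution of this square. Then~(i) holds. Consider the border of two
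  tiles $a,b$. We choose coordinates $(x,z)$ such that the border runs between the
  column $x=0$ in $a$ and the column $x=1$ in $b$. For a row $z$ without a switch,
  let $\pi^z$ be the joint law of the labels at $(0,z)$ and $(1,z)$. We claim that
  $\pi^z$ does not depend on $z$. For two consecutive rows without a switch this
  follows from the square between them.

  Let $s=(1,z)$ be a switch. In the square $\{0,1\}\times\{z,z\pm1\}$ the two
  pixels of $a$ are equal, and $s$ copies either $(0,z)$ or $(1,z\pm1)$. We split
  $\pi^{z\pm1}$ into two measures according to the range of the label of $s$.
  \begin{itemize}
  \item On the event that $s$ is in the range of $b$, the pair of labels in row
    $z\pm1$ equals the pair at $((0,z),s)$. This edge belongs to both squares, so
    the two measures for $z+1$ and $z-1$ coincide.
  \item On the event that $s$ is in the range of $a$, the pair in row $z\pm1$
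    equals the pair at $(s,(1,z\pm1))$. This edge also belongs to the square
    $\{1,2\}\times\{z,z\pm1\}$, whose three ordinary pixels are equal. Hence both
    measures equal the law of the pair $(s,(2,z))$ restricted to this event.
  \end{itemize}
  Thus $\pi^{z-1}=\pi^{z+1}$, which proves the claim. One end of the border lies
  in the central square, so the common law is $\pi_{ab}$. The square
  $\{0,1\}\times\{z-1,z\}$ is the cluster required in~(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
  It remains to choose $\eta$. The feasible set of the cluster relaxation is a
  polytope, so it suffices to make the objective non-negative at its finitely many
  vertices. By Lemma~\ref{lem:base} the objective for $\theta^0$ is non-negative
  at each vertex. Where it is positive, it stays positive after adding
  $\eta\,\theta^1$ for all small $\eta>0$.

  At any other vertex all edges are regular with probability one, and
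  Lemma~\ref{lem:glue} applies. In the cluster of part~(ii) the switch copies one
  of the two neighbors. Taking expectations in Eq.~\ref{eq:switch}, and using
  part~(i) for the pixels $s_a$, shows that the expected value of $\theta^1$ is at
  least $\Ex_{p\sim\pi}f(p)\ge0$. For $q=3$ we take $\eta$ small enough for both
  relaxations.
\end{proof}

\section{Compact Programs for Small Clusters}
\label{sec:small}

The grids in Theorem~\ref{thm:main} must grow with $L$. This is unavoidable,
because for a fixed graph even exact inference has an LP of size $O(L)$. To see
this we apply the construction of~\cite{zach}, which is a disjunctive program in
the sense of Balas~\cite{balas}, to all edges at once.

\begin{proposition}
  \label{prop:small}
  Let $\cal G$ be any graph, and suppose the label differences can be partitioned
  into $K$ intervals on each of which $\vartheta$ is affine. Then there is an LP
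  relaxation of size $O(K^{|\cal E|}(|{\cal V}|+|{\cal E}|)L)$ whose value is
  $\min_\Lambda E_\theta(\Lambda)$ for all $\theta$.
\end{proposition}
\begin{proof}
  A \emph{pattern} $\tau$ selects one interval
  $[\underline h_{st},\overline h_{st}]$ for every edge. For each pattern we
  introduce a mass $z^\tau\ge0$, with $\sum_\tau z^\tau=1$, and vectors
  $x_s^\tau\in\R^L_{\ge0}$ of total mass $z^\tau$. With
  $X_s^{\tau,i}=\sum_{j<i}x_s^{\tau,j}$ we require
  \begin{align}
    X_t^{\tau,\,i+\underline h_{st}}\le X_s^{\tau,i}\le X_t^{\tau,\,i+\overline h_{st}}
    \qquad\text{for all }s\sim t\text{ and }i\in\mathbb{Z}.
    \nonumber
  \end{align}
  Only $O(L)$ of these inequalities per edge and pattern are needed. On the
  labelings that follow the pattern $\tau$ the energy is a sum of unary terms.
  This defines a linear objective in the $x_s^\tau$, and every labeling gives a
  feasible point with the correct objective.

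  Conversely, given a feasible point, draw $\tau$ with probability $z^\tau$ and
  then $\zeta$ uniformly from $(0,z^\tau]$. Let $\Lambda(s)$ be the least $i$ with
  $X_s^{\tau,i+1}\ge\zeta$. The inequalities force
  $\underline h_{st}\le\Lambda(t)-\Lambda(s)\le\overline h_{st}$, and given $\tau$
  the label $\Lambda(s)$ has the law $x_s^\tau/z^\tau$. So the objective equals the
  expected energy of $\Lambda$.
\end{proof}

\begin{remark}
  Partition the image into $k\times k$ windows. Use Proposition~\ref{prop:small}
  inside each window and the compact program of~\cite{zach} on the remaining
  edges, coupled through the marginals of single pixels. The result has size
  $O(K^{2k^2}L)$ per pixel and is at least as tight as the standard relaxation.
  If the prior takes values in $[0,1]$, rounding the windows independently shows
  that its value is within $2N^2/k$ of the minimal energy. For such priors a fixed
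  error per pixel is therefore compatible with size $O(L)$, while
  Theorem~\ref{thm:main} shows that dominating $\mathrm{LP}_\square$ on every
  input is not.
\end{remark}

\section{Conclusion}

We have determined, up to polylogarithmic factors, how large a convex program
with small blocks must be in order to match the cluster relaxations of the Potts
model and of the other edge-preserving priors on the pixel grid. Unit squares
cost $L^3$ per pixel, and clusters of $q$ pixels cost $L^q$. For these priors the
reduction to linear size in~\cite{zach} is a property of the standard relaxation
that does not survive these tightenings.

Our bound gives no information for semidefinite programs with large blocks. It
also leaves open the non-convex priors that violate Eq.~\ref{eq:prior}, for
example those that never fall below their linear asymptotes.

\end{document}
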